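# Accelerated Randomized Coordinate Descent Is Optimal in High Dimension among Oblivious Solvers with Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Nesterov accelerated randomized coordinate descent method (NARCD) solves a linear system with $n$ unknowns and condition number $\kappa$ to relative error $\varepsilon$ by reading $O(nK)$ random columns, where $K=\kappa\log(1/\varepsilon)$. We prove a matching lower bound for solvers with near-linear memory that choose their measurements of the matrix before seeing the right-hand side. Let $\kappa$ exceed an absolute constant, let $\varepsilon\le 1/100$, and let $n\ge(\kappa/\varepsilon)^{10K}$. Then every such solver with $n^{1+1/K}$ bits of memory needs $\Omega(n^2K)$ scalar linear measurements in the worst case, and hence $\Omega(nK)$ column or row reads. The solver may use any sampling distribution, unlimited nonlinear computation, and a free preconditioner of $n^{1+1/K}$ bits computed from the whole matrix. For positive definite systems, the same statement holds with $K=\sqrt\kappa\log(1/\varepsilon)$. Both bounds are tight. The column bound extends to greedy selection among fixed blocks whose size lies in a specified range.

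**Keywords:** coordinate descent; Nesterov acceleration; time–space lower bound; round elimination; linear system

**MSC:** 65F10; 68Q17; 60B20

## 1. Introduction

Consider a linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank, and let $x^*$ be its least-squares solution. Suppose for now that the columns $A_i$ have unit norm and that $0<\lambda\le\sigma_{\min}^2(A)$. The randomized coordinate descent (RCD) method [1] draws a uniform index $i$ and sets

$$x_{k+1}=x_k+\langle A_i,b-Ax_k\rangle e_i .$$

Wang, Li, Bao and Zhang [2] studied two accelerations of RCD: the heavy ball variant RCDm of [3], and the variant NARCD built on Nesterov's scheme [4]. For NARCD, inequality (23) of [2] and the estimates following it give

$$\mathbb E\|x_k-x^*\|^2\le \frac{4\|x_0-x^*\|^2}{\big[(1+\frac{\sqrt\lambda}{2n})^k-(1-\frac{\sqrt\lambda}{2n})^k\big]^2}. \tag{2}$$

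Thus $O(n\lambda^{-1/2}\log(1/\varepsilon))$ steps suffice. Remarks 1 and 3 of [2] implement both methods so that each step touches one random column and a few stored vectors. That paper ends by proposing block versions. We ask whether any method with these resources, momentum-based or not, can be faster.

Many related methods are known, including accelerated coordinate methods with nonuniform sampling [5,6], the accelerated Kaczmarz method [7], and recursive sketching methods [8]. Some are much faster on matrices with favorable column norms or spectra.

Existing lower bounds do not answer the question. Matrix–vector algorithms need $\Omega(\kappa\log(1/\varepsilon))$ products, or $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for positive definite systems [9–11]. Reading a column is one product, so these bounds fall short of (2) by a factor of $n$. Memory must enter any argument that recovers this factor, because a method that stores $A$ needs only $n$ reads.

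Memory lower bounds for regression are known for a single pass [12] and for a stream of fresh samples [13]. Related communication bounds appear in [14], and classical time–space tradeoffs for algebraic problems in [15]. Coordinate descent poses a different problem, since it rereads the same data in a new random order and its output fits in memory. Over time it sees overlapping parts of the matrix, so there is no fixed division of the input between communicating parties.

In this paper, we determine the worst-case cost, up to a constant factor, for solvers that choose their measurements before seeing $b$. We call them *oblivious*. Put $K=\kappa\log(1/\varepsilon)$ for general matrices and $K=\sqrt\kappa\log(1/\varepsilon)$ for positive definite matrices. For large $\kappa$, $\varepsilon\le1/100$, $n\ge(\kappa/\varepsilon)^{10K}$ and memory $n^{1+1/K}$, the cost is $\Theta(n^2K)$ scalar measurements. To our knowledge, this is the first lower bound matching (2) for randomly sampled columns that places no restriction on the computation performed with them.

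The dimension assumption makes $K$ at most logarithmic in $n$. The lower bounds for oblivious branching programs in [16,17] likewise exceed the input length by only polylogarithmic factors.

The proof removes one round of the computation at a time. As in the pointer-jumping lower bound of Viola and Wigderson [18], we run many copies of the later rounds and share among them the cost of guessing the first message. Using several instances to remove preprocessing is also a known device; see [19]. The new step is a low-dimensional resampling of a Gaussian matrix. It turns the unsolved part of a linear system into a system with a fresh right-hand side, and it increases the error by a factor of only $1+O(1/\kappa)$, or $1+O(1/\sqrt\kappa)$ in the positive definite case. The correction term in this step is analogous to the Onsager term in [20].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $X^*$ is the conjugate transpose of a matrix $X$. Logarithms are natural. Lipschitz constants refer to the Frobenius norm, and all maps are assumed measurable.

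The paper is organized as follows. Section 2 defines the solvers and gives the upper bound. Section 3 proves the lower bound. Section 4 applies it to coordinate and block coordinate methods, and Section 5 concludes.

## 2. Oblivious Solvers with Limited Memory

We treat two classes $\mathcal C$ of real $n\times n$ matrices.

- **(G)** The singular values lie in $[1/\kappa,1]$. Here we put $h=\kappa$.
- **(P)** The matrix is symmetric with eigenvalues in $[1/\kappa,1]$. Here we put $h=\sqrt\kappa$.

In both cases $K=h\log(1/\varepsilon)$, and the goal is

$$\|x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|. \tag{3}$$

The framework of the solvers is as follows.

---

**Algorithm 1** Oblivious solver with $S$ bits of memory

**Input:** $A$, $b$, and an independent random seed $\omega$.

1. From $A$ and $\omega$, compute an arbitrary summary $a$ of $S$ bits.
2. From $a$ and $\omega$, choose linear maps $\mathcal L_j:\mathbb R^{n\times n}\to\mathbb R^{q_j}$, $j=1,\dots,k$, with $q_j\le n^2/1000$.
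3. Set $w_0=0$. For $j=1,\dots,k$, compute the $S$-bit state $w_j=F_j(w_{j-1},\mathcal L_j(A),a,b,\omega)$.

**Output:** $x=F(w_k,a,b,\omega)$.

---

The maps $F_j$ and $F$ are arbitrary. The *cost* $T$ is the largest possible value of $\sum_jq_j$. Step 1 is free.

**Remark 1.** *A column, a row, or a product with a predetermined vector costs $n$, and an entry costs $1$. Algorithm 1 therefore includes finite-precision implementations of RCD, RCDm, NARCD and randomized Kaczmarz methods. It also includes conjugate gradients and LSQR, since a product with a stored vector can be accumulated in one sweep over the columns. The summary may hold any preconditioner that fits in $S$ bits.*

We will assume $n\ge(\kappa/\varepsilon)^{10K}$. Then $y=n^{1/K}$ satisfies $y\ge K^{10}$, so

$$K\log n=K^2\log y\le y^{1/5}\log y. \tag{4}$$

For large $\kappa$, a memory of $n^{1+1/K}$ bits thus has room for $O(nK\log n)$ bits. The following upper bound is classical.

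**Proposition 1.** *Let $\kappa\ge2$, $\varepsilon\le1/100$ and $n\ge(\kappa/\varepsilon)^{10K}$. In both cases, a deterministic oblivious solver that reads only columns attains (3) with $S=O(n\log n)$ and $T=O(n^2K)$.*

**Proof.** Scale $b$ to unit norm, so that $\|A^{-1}b\|\ge1$. Let $1-tp(t)$ be the Chebyshev residual polynomial for $[1/\kappa,1]$ in case (P), or for $[1/\kappa^2,1]$ in case (G). With degree $O(K)$, its modulus is at most $\varepsilon/2$ on that interval and at most $1$ on $[0,1]$. Its coefficients therefore have size $e^{O(K)}$.

Evaluate $p(A)b$ or $p(A^TA)A^Tb$ by Horner's rule, using $O(K)$ sweeps. Since $\|A\|\le1$, rounding errors accumulate additively. Fixed-point words of $O(K+\log(n/\varepsilon))=O(\log n)$ bits keep their total below $\varepsilon/2$. □

## 3. The Lower Bound

### 3.1. Gaussian Resolvents

Let $\mathcal H$ be the real $d^2$-dimensional space of Hermitian $d\times d$ matrices, with the Frobenius inner product. For an orthonormal basis $(H_a)$ and independent standard normal variables $\xi_a$, set

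$$W=d^{-1/2}\sum_a\xi_aH_a .$$

For a subspace $\mathcal F\subseteq\mathcal H$, let $W_{\mathcal F}$ be the orthogonal projection of $W$, and define $\Gamma_{\mathcal F}(X)=\mathbb E[W_{\mathcal F}XW_{\mathcal F}]$ for fixed $X$. The identity $\sum_aH_aXH_a=(\operatorname{tr}X)I$ gives

$$0\preceq\Gamma_{\mathcal F}(I)\preceq I,\qquad \operatorname{tr}\Gamma_{\mathcal F}(I)=\frac{\dim\mathcal F}{d},\qquad \mathbb E\|XW_{\mathcal F}Y\|_F^2\le\frac{\|X\|_F^2\|Y\|_F^2}{d}. \tag{5}$$

For fixed matrices $X_{ab}$, Wick's formula gives

$$\mathbb E\Big\|\sum_{a,b}(\xi_a\xi_b-\delta_{ab})X_{ab}\Big\|_F^2\le2\sum_{a,b}\|X_{ab}\|_F^2. \tag{6}$$

Fix $\theta\in[2/3,1)$ and $\varphi\in(0,\pi/2]$, and put

$$z=\theta e^{-i\varphi}+\theta^{-1}e^{i\varphi},\qquad \nu=\operatorname{Im}z,\qquad G(H)=(z-H)^{-1}.$$

Then $|z|\le3$ and $0<\nu\le1$. On $\mathcal H$, we have $\|G\|\le1/\nu$, and $G$ is $\nu^{-2}$-Lipschitz. In all the lemmas, we assume

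$$0<\eta\le\nu/100,\qquad \alpha=\eta^{12},\qquad 1\le M\le\alpha d, \tag{7}$$

and we write $p_M=\exp(-300\alpha dM)$.

We use the Gaussian Poincaré and concentration inequalities [21]. Let $f$ be a real $L$-Lipschitz function of finitely many independent matrices of the form $W_{\mathcal F}$. Then $\operatorname{Var}f\le L^2/d$ and $\mathbb P(f-\mathbb Ef>u)\le e^{-du^2/(2L^2)}$. For complex $f$, the variance bound doubles. In particular,

$$\mathbb P\big(f-\mathbb Ef>\eta\sqrt M/4\big)\le p_M\qquad\text{if }L\le\eta^{-4}. \tag{8}$$

We also use two standard tail bounds [22]. First,

$$\mathbb P(\|W\|>2+u)\le2d\,e^{-du^2/2}. \tag{9}$$

Second, take a $(d-\lfloor d/16\rfloor)\times\lfloor d/16\rfloor$ matrix of independent complex Gaussians of variance $1/d$. Its smallest singular value is at least $1/2$, except with probability $e^{-\Omega(d)}$.

**Lemma 1.** *We have $\mathbb EG(W)=\mu I$ and $\mathbb E[G(W)^*G(W)]=gI$, where*

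$$\operatorname{Im}\mu=-\nu g,\qquad|\mu|\le2,\qquad\Big|g-\frac{\theta^2}{1-\theta^2}\Big|\le1 .$$

**Proof.** We follow the standard argument of [23]. Both expectations are scalar by unitary invariance, and $\operatorname{Im}G=-\nu G^*G$. Put $\tau=\operatorname{tr}G(W)/d$. Gaussian integration by parts in $zG=I+WG$ gives $z\mu=1+\mathbb E\tau^2$. With $\mu_1=\theta e^{-i\varphi}$ and $\mu_2=1/\mu_1$, it follows that

$$|\mu-\mu_1|\,|\mu-\mu_2|=|\mathbb E(\tau-\mu)^2|\le\frac{2}{d^2\nu^4}.$$

Since $\operatorname{Im}\mu<0$ and $\operatorname{Im}\mu_2\ge\nu$, we obtain $|\mu-\mu_1|\le2/(d^2\nu^5)\le\nu$. Finally, $-\operatorname{Im}\mu_1/\nu=\theta^2/(1-\theta^2)$. □

### 3.2. Resampling the Unobserved Part

Let $\mathcal E\subseteq\mathcal H$ be the subspace observed in one round, and put

$$\mathcal F=\mathcal E^\perp,\qquad\Lambda=\Gamma_{\mathcal F}(I),\qquad U=(z-W_{\mathcal E}-\mu\Lambda)^{-1}.$$

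The imaginary part of $U^{-1}$ is $\nu I+\nu g\Lambda$. Hence $\|U\|\le1/\nu$, and $U$ is a $\nu^{-2}$-Lipschitz function of $W_{\mathcal E}$.

Fix $B\in\mathbb C^{d\times M}$ with orthonormal columns. Let $Y\in\mathbb C^{d\times M}$ be a function of $W_{\mathcal E}$ such that

$$\|Y\|\le1/\nu,\qquad\|Y-UB\|_F\le\eta^2\sqrt M. \tag{10}$$

Let $\mathcal V$ be the orthogonal complement in $\mathcal F$ of $\{H\in\mathcal F:HY=0\}$. Then $\dim\mathcal V\le2dM$. With an independent copy $W'$ of $W$, define

$$N=W'_{\mathcal V},\qquad\widetilde W=W-W_{\mathcal V}+N,\qquad D=G(\widetilde W)B-Y-G(W)NY. \tag{11}$$

Conditioning on $W_{\mathcal E}$ shows that $\widetilde W$ has the same distribution as $W$. Moreover, $\widetilde W_{\mathcal E}=W_{\mathcal E}$. The next lemma says that solving the resampled system also solves the original system with the fresh right-hand side $NY$.

**Lemma 2.** *We have $\mathbb P(\|D\|_F>\eta\sqrt M)\le3p_M$. If $M=1$ and $Y=UB$, then $\mathbb E\|D\|\le6/(\nu^4\sqrt d)$.*

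**Proof.** Write $G=G(W)$ and $\widetilde G=G(\widetilde W)$. Every matrix in $\mathcal F$ orthogonal to $\mathcal V$ annihilates $Y$. Hence $\widetilde W_{\mathcal F}Y=NY$, and $\Gamma_{\mathcal V}(X)Y=\Gamma_{\mathcal F}(X)Y$ for all $X$. We obtain

$$
\begin{aligned}
(z-\widetilde W)Y&=B+U^{-1}(Y-UB)+\mu\Lambda Y-NY,\\
(z-\widetilde W)GNY&=NY-NGNY+W_{\mathcal V}GNY .
\end{aligned}
$$

Adding these equations and multiplying by $\widetilde G$ gives

$$D=-\widetilde GU^{-1}(Y-UB)+\widetilde G\big(NGN-\Gamma_{\mathcal V}(G)\big)Y-\widetilde GW_{\mathcal V}GNY+\widetilde G\,\Gamma_{\mathcal F}(G-\mu I)Y. \tag{12}$$

We estimate the four terms conditionally on $W_{\mathcal E}$.

For the first term, use $\widetilde GU^{-1}=I+\widetilde G(\widetilde W_{\mathcal F}-\mu\Lambda)$. Since $\Lambda\preceq I$, its expected norm is at most $4\|Y-UB\|_F/\nu$.

For the second term, condition further on $W$ and expand $N$ in an orthonormal basis $(H_a)$ of $\mathcal V$. By (5) and (6),

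$$\mathbb E\|(NGN-\Gamma_{\mathcal V}(G))Y\|_F^2\le\frac2{d^2}\sum_{a,b}\|H_aGH_bY\|_F^2\le\frac{2\dim\mathcal V}{d}\cdot\frac{M}{d\nu^4}\le\frac{4M^2}{d\nu^4}.$$

For the third term, (5) gives

$$\mathbb E\|W_{\mathcal V}GNY\|_F^2\le\frac{M}{d\nu^4}\,\mathbb E\|W_{\mathcal V}\|_F^2\le\frac{2M^2}{d\nu^4}.$$

For the fourth term, put $q=\|\Gamma_{\mathcal F}(G-\mu I)\|_F$ and $\bar q=\mathbb E[q\mid W_{\mathcal E}]$. Altogether,

$$\mathbb E\big[\|D\|_F\mid W_{\mathcal E}\big]\le\frac{4\|Y-UB\|_F}{\nu}+\frac{4M}{\nu^3\sqrt d}+\frac{\bar q}{\nu^2}. \tag{13}$$

For an orthonormal basis $(H_a)$ of $\mathcal F$, the maps $X\mapsto H_aXH_a$ are orthonormal in the Hilbert–Schmidt inner product. Thus the operator $\Gamma_{\mathcal F}$ has squared Hilbert–Schmidt norm $\dim\mathcal F/d^2\le1$. In particular, $q$ and $\bar q$ are $\nu^{-2}$-Lipschitz. Applying the Poincaré inequality along each right singular vector of $\Gamma_{\mathcal F}$ gives $\mathbb Eq^2\le2/(d\nu^4)$. Together with (13), this proves the second assertion.

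For the first assertion, we apply (8) three times.

1. The function $\bar q/\nu^2$ is $\nu^{-4}$-Lipschitz. By (7) and (10), its mean and the other two terms of (13) sum to at most $\eta\sqrt M/4$. So (13) is at most $\eta\sqrt M/2$, except with probability $p_M$.
2. For fixed $W_{\mathcal E}$, the function $\mathbb E[\|D\|_F\mid W]$ of $W_{\mathcal F}$ has Lipschitz constant at most $\nu^{-2}+\nu^{-3}\sqrt{M/d}\le2\nu^{-2}$, by (11) and (5).
3. For fixed $W$, the function $\|D\|_F$ of $N$ is $2\nu^{-2}$-Lipschitz.

Each of the last two steps adds at most $\eta\sqrt M/4$, except with probability $p_M$. □

The next lemma shows that the fresh right-hand side is almost as large as the old one, whichever subspace was observed.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, if $g\ge1$ and $\dim\mathcal E\le d^2/32$, then*

$$\Psi:=\mathbb E[U^*\Lambda U]\succeq(1-C_1/g)I .$$

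**Proof.** Fix a unit vector $v$ and put $u=Uv$. Take expectations in (11) with $B=v$ and $Y=u$. Since $N$ has conditional mean zero given $W$, Lemma 2 gives $\|\mathbb Eu-\mu v\|\le6/(\nu^4\sqrt d)\le\nu$. On the other hand,

$$-\operatorname{Im}(v^*u)=\nu\|u\|^2+\nu g\,u^*\Lambda u .$$

Taking expectations and dividing by $\nu$, we find

$$\big|\,\mathbb E\|u\|^2+g\,v^*\Psi v-g\,\big|\le1. \tag{14}$$

It remains to bound $\mathbb E\|u\|^2$ by an absolute constant. Note that (14) already gives $\mathbb E[u^*\Lambda u]\le2$.

Let $P$ project onto the span of the $\lfloor d/16\rfloor$ lowest eigenvectors of $\Lambda$. By (5), $\operatorname{tr}(I-\Lambda)\le d/32$, so the other eigenvalues are at least $1/2$. Hence $u_1=(I-P)u$ satisfies $\mathbb E\|u_1\|^2\le4$. Next,

$$(z-W)u=v+\mu\Lambda u-W_{\mathcal F}u .$$

As $W_{\mathcal F}$ is independent of $u$, the root mean square norm of this vector is at most $1+2\sqrt2+\sqrt2<6$. Also,

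$$(I-P)WPu=(I-P)(z-W)u_1-(I-P)(z-W)u .$$

In an eigenbasis of $\Lambda$, the block $(I-P)WP$ has independent complex Gaussian entries of variance $1/d$. Outside an event of probability $e^{-\Omega(d)}$, its smallest singular value is at least $1/2$ and $\|W\|\le3$. In that case,

$$\|Pu\|\le12\|u_1\|+2\|(z-W)u\| .$$

On the exceptional event, we use $\|u\|^2\le\nu^{-2}\le d$. Thus $\mathbb E\|u\|^2=O(1)$, and (14) completes the proof. □

For a matrix $X$ with $d$ rows and at most $d$ columns, let

$$\operatorname{dist}(X)=\min_{Q^*Q=I}\|X-Q\|_F=\|(X^*X)^{1/2}-I\|_F .$$

This function is $1$-Lipschitz and is at most $\|X^*X-I\|_F$. If $g\ge2C_1$ and $\dim\mathcal E\le d^2/32$, Lemma 3 allows us to define

$$J=(B^*\Psi B)^{-1/2},\qquad\|J\|\le e^{C_1/g}\le2. \tag{15}$$

**Lemma 4.**

*(i) Under the assumptions of (15), $\mathbb P\big(\operatorname{dist}(\Lambda^{1/2}YJ)>\eta\sqrt M\big)\le p_M$.*

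*(ii) Fix any subspace $\mathcal V\subseteq\mathcal H$ and a matrix $Z\in\mathbb C^{d\times M}$ with $\|Z\|\le2/\nu$ and $\operatorname{dist}(\Gamma_{\mathcal V}(I)^{1/2}Z)\le\eta\sqrt M$. Let $N_1,\dots,N_t$ be independent copies of $W_{\mathcal V}$, where $tM\le\alpha d$. Then $V=[N_1Z,\dots,N_tZ]$ satisfies*

$$\mathbb P\big(\operatorname{dist}(V)>2\eta\sqrt{tM}\big)\le p_{tM}.$$

**Proof.** (i) The matrix $X=\Lambda^{1/2}UBJ$ satisfies $\mathbb EX^*X=I$ and $\|X\|\le2/\nu$, and it is $2\nu^{-2}$-Lipschitz. Each entry of $X^*X$ is therefore $8\nu^{-3}$-Lipschitz. By the Poincaré inequality,

$$\mathbb E\operatorname{dist}(X)\le\frac{12M}{\nu^3\sqrt d}\le\frac{\eta\sqrt M}4 .$$

Now apply (8) and the bound $\|\Lambda^{1/2}YJ-X\|_F\le2\eta^2\sqrt M$.

(ii) Put $M'=tM$ and $\Sigma=\mathbb EV^*V=I_t\otimes Z^*\Gamma_{\mathcal V}(I)Z$. By assumption, $\|\Sigma^{1/2}-I\|_F\le\eta\sqrt{M'}$. For two columns $v,v'$ of $Z$ and an orthonormal basis $(H_a)$ of $\mathcal V$, (5) gives

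$$\frac1{d^2}\sum_{a,b}|v^*H_aH_bv'|^2\le\frac{\|v\|^2\|v'\|^2}{d}.$$

By (6), every entry of $V^*V$ has variance at most $32/(d\nu^4)$. The Powers–Størmer inequality [24] bounds $\|X^{1/2}-X'^{1/2}\|_F^2$ by the trace norm of $X-X'$ for positive semidefinite $X,X'$. Hence

$$\mathbb E\|(V^*V)^{1/2}-\Sigma^{1/2}\|_F^2\le\sqrt{M'}\,\mathbb E\|V^*V-\Sigma\|_F\le\frac{6M'^{3/2}}{\nu^2\sqrt d}\le\frac{\eta^2M'}{16}.$$

Thus $\mathbb E\operatorname{dist}(V)\le\frac54\eta\sqrt{M'}$. Since $\operatorname{dist}(V)$ is $(2/\nu)$-Lipschitz in $(N_1,\dots,N_t)$, (8) finishes the proof. □

### 3.3. Round Elimination

Fix $s>0$. An *$(R,M,k,\rho,\beta)$-protocol* consists of the following deterministic data:

- a matrix $B\in\mathbb C^{d\times M}$ with orthonormal columns;
- subspaces $\mathcal E_1,\dots,\mathcal E_R\subseteq\mathcal H$ of dimension at most $k$;
- rules for messages $\Pi_1,\dots,\Pi_R$, where $\Pi_r$ is a function of $W_{\mathcal E_r}$ and the earlier messages, with at most $e^{sdM}$ possible values;
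- a rule for an output $Z$ that is a function of the messages.

We require that

$$\mathbb P\big(\|Z-G(W)B\|_F\le\rho\sqrt M\big)\ge e^{-\beta dM}.$$

**Lemma 5.** *Let $g\ge2C_1$, $R\ge1$ and $k\le d^2/32$. Put $s_1=s+6\log(1/\eta)$. Let $t$ be a positive integer such that*

$$tM\le\alpha d,\qquad\beta':=\beta+\frac{s_1}t+\frac2{dM}\le100\alpha .$$

*If an $(R,M,k,\rho,\beta)$-protocol exists, then so does an*

$$\big(R-1,\ tM,\ k+2dM,\ e^{C_1/g}(\rho+3\eta/\nu),\ \beta'\big)\text{-protocol}.$$

**Proof.** Apply Section 3.2 with $\mathcal E=\mathcal E_1$. By the volume bound, the set $\{Y:\|Y\|\le1/\nu\}$ contains an $\eta^2\sqrt M$-net in the Frobenius norm of size at most

$$\big(1+2/(\nu\eta^2)\big)^{2dM}\le\eta^{-6dM}.$$

Let $Y$ be a net point nearest to $UB$. Then (10) holds, and the pair $(\Pi_1,Y)$ is a function of $W_{\mathcal E}$ with at most $e^{s_1dM}$ values.

Call $(W,N)$ *good* if the protocol succeeds on $\widetilde W$, $\|D\|_F\le\eta\sqrt M$, and $\operatorname{dist}(\Lambda^{1/2}YJ)\le\eta\sqrt M$. By Lemmas 2 and 4(i), this has probability at least

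$$e^{-\beta dM}-4p_M\ge\tfrac12e^{-\beta dM}.$$

Take independent copies $W'_1,\dots,W'_t$ of $W$ and put $N_j=(W'_j)_{\mathcal V}$. Given $W$, the $N_j$ are independent and identically distributed. By Jensen's inequality, all $t$ pairs $(W,N_j)$ are good with probability at least $2^{-t}e^{-\beta dtM}$. Hence there is a value $(\pi,Y_0)$ for which the event

$$\Omega=\{(\Pi_1,Y)=(\pi,Y_0)\text{ and all }t\text{ pairs are good}\}$$

has probability at least $2^{-t}e^{-\beta dtM-s_1dM}\ge2e^{-\beta'dtM}$.

From now on, let $\mathcal V$ be the fixed subspace associated with $Y_0$, and define $N_j=(W'_j)_{\mathcal V}$ everywhere. This does not change $\Omega$, and it makes the $N_j$ independent of $W$.

Since $\Omega$ has positive probability, $\operatorname{dist}(\Lambda^{1/2}Y_0J)\le\eta\sqrt M$. Also, $Y_0^*\Gamma_{\mathcal V}(I)Y_0=Y_0^*\Lambda Y_0$. Thus Lemma 4(ii) applies to

$$V=[N_1Y_0J,\dots,N_tY_0J].$$

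Its failure probability is at most $p_{tM}\le e^{-\beta'dtM}$. By averaging, we can fix $N_1,\dots,N_t$ and a matrix $B'$ with orthonormal columns such that

$$\|V-B'\|_F\le2\eta\sqrt{tM},\qquad\mathbb P_W(\Omega)\ge e^{-\beta'dtM}.$$

The new protocol has right-hand side $B'$ and subspaces $\mathcal E_r+\mathcal V$ for $r=2,\dots,R$. It runs the old protocol on each of the matrices $\widetilde W_j=W-W_{\mathcal V}+N_j$, taking the first message to be $\pi$. This is possible because

$$(\widetilde W_j)_{\mathcal E_r}=W_{\mathcal E_r}+(N_j-W_{\mathcal V})_{\mathcal E_r}$$

is determined by $W_{\mathcal E_r+\mathcal V}$. Each new message lists $t$ old messages, so it has at most $e^{sdtM}$ values. From the outputs $Z_j$ of the simulations, the protocol forms

$$Z'=[(Z_1-Y_0)J,\dots,(Z_t-Y_0)J].$$

On $\Omega$, the true first message for every $\widetilde W_j$ is $\pi$. By (11), we then have $\|Z_j-Y_0-G(W)N_jY_0\|_F\le(\rho+\eta)\sqrt M$. Using (15), we conclude that

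$$\|Z'-G(W)B'\|_F\le\big(e^{C_1/g}(\rho+\eta)+2\eta/\nu\big)\sqrt{tM}.\qquad□$$

**Lemma 6.** *If $g\ge20$, there is no $(0,M,k,\rho,\beta)$-protocol with $\rho\le\sqrt g/2$ and $\beta\le100\alpha$.*

**Proof.** The output $Z$ is constant. By Lemma 1, the $\nu^{-2}$-Lipschitz function $f=\|Z-G(W)B\|_F$ satisfies

$$\mathbb Ef^2=\|Z-\mu B\|_F^2+(g-|\mu|^2)M\ge(g-4)M .$$

Its variance is at most $1$, so $\mathbb Ef\ge\sqrt{(g-5)M}\ge0.8\sqrt{gM}$. Applying (8) to $-f$ bounds the success probability by $p_M<e^{-\beta dM}$. □

### 3.4. The Main Theorem

**Theorem 1.** *There are absolute constants $\kappa_0,c>0$ with the following property, in both cases (G) and (P). Let*

$$\kappa\ge\kappa_0,\qquad0<\varepsilon\le\frac1{100},\qquad n\ge(\kappa/\varepsilon)^{10K},\qquad S\le2n^{1+1/K}.$$

*Suppose that an oblivious solver with $S$ bits attains (3) with probability at least $\exp(-(\varepsilon/\kappa)^{50}n)$, for every $b$ and every $A\in\mathcal C$ whose columns have norm at least $1/8$. Then*

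$$T\ge c\,n^2K .$$

**Proof.** Put $d=\lfloor n/2\rfloor$ and $\eta=(\varepsilon/\kappa)^4$, so that $\alpha=(\varepsilon/\kappa)^{48}$. We take $\kappa_0$ sufficiently large throughout.

*Step 1: the hard systems.* In case (G), choose $\varphi=\pi/2$ and $\theta^{-1}-\theta=5/\kappa$, and put $z_0=z=5i/\kappa$. In case (P), choose $\varphi=\varepsilon/\kappa$ and $\theta+\theta^{-1}=2+10/\kappa$, and put $z_0=2+10/\kappa$. In both cases,

$$\nu\ge\varepsilon\kappa^{-3/2},\qquad|z-z_0|\le3\varepsilon/\kappa,\qquad\frac{\theta^2}{1-\theta^2}\ge\frac h7 .$$

Thus $\eta\le\nu/100$ and $\alpha d\ge1$. Lemma 1 gives $g\ge h/10$.

Let $A$ be the real $2d\times2d$ representation of the complex matrix $(z_0-W)/5$. Let $b$ represent $W'e_1$, where $W'$ is an independent copy of $W$. If $n$ is odd, append a diagonal entry $1$ to $A$ and a zero to $b$. We identify complex vectors with their real representations. Every linear measurement of $A$ is an affine function of $W$.

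With probability at least $1/2$, the following three statements hold:

- $\|W\|\le2+5/\kappa$;
- the off-diagonal part of every column of $W$ has norm at least $3/4$;
- $\|G(W)b\|\le2\sqrt g$.

Indeed, the first two fail with probability tending to zero as $\kappa_0$ grows, by (9) and Gaussian concentration. The third fails with probability at most $1/4$, because $\mathbb E\|G(W)b\|^2=g$.

On this event, $A\in\mathcal C$ and its columns have norm at least $1/8$. The resolvent identity gives

$$\|(z_0-W)^{-1}b-G(W)b\|\le|z-z_0|\,\frac\kappa5\,\|G(W)b\|\le\varepsilon\|G(W)b\| .$$

Let $\hat x$ be the solver's output divided by $5$, with any appended coordinate removed. If (3) also holds, then

$$\|\hat x-G(W)b\|\le4.1\,\varepsilon\sqrt g. \tag{16}$$

By averaging, we can fix the seed so that (16) has probability at least $\frac12e^{-\alpha d}$ over $(W,b)$.

*Step 2: the parameters.* Set

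$$R=\Big\lfloor\frac K{20C_1}\Big\rfloor,\qquad s=5n^{1/K},\qquad t=\Big\lceil\frac{(R+1)s_1}\alpha\Big\rceil .$$

Then $2^S\le e^{sd}$, $R+1\le K/10$, and $2\le t\le n^{1/K}(\kappa/\varepsilon)^{51}$. The assumption on $n$ gives $t^{R+1}\le n^{0.61}$ and $1/\alpha\le n^{0.1}$. Therefore

$$t^{R+1}\le\alpha d. \tag{17}$$

Suppose, for a contradiction, that $T\le(R-1)d^2/128$.

*Step 3: removing the preprocessing.* Run the solver on the same $W$ with independent right-hand sides $b_1,\dots,b_t$. By Jensen's inequality, all runs satisfy (16) with probability at least $2^{-t}e^{-\alpha dt}$. The runs share one summary. Hence, for some value $a$, the event that the summary equals $a$ and all runs satisfy (16) has probability at least

$$2^{-t}e^{-\alpha dt-sd}\ge2e^{-\beta_0dt},\qquad\beta_0=\alpha+\frac st+\frac2d .$$

Apply Lemma 4(ii) with $\mathcal V=\mathcal H$ and $Z=e_1$. As in Lemma 5, we can fix $b_1,\dots,b_t$ so that this event has probability at least $e^{-\beta_0dt}$ over $W$, and so that $[b_1,\dots,b_t]$ is within $2\eta\sqrt t$ of a matrix $B$ with orthonormal columns.

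Now use the summary $a$ for every $W$. The measurements become deterministic and are common to all $t$ runs. Each step contains at most $n^2/1000\le d^2/128$ of them. Group consecutive steps into rounds, closing a round as soon as it contains at least $d^2/128$ measurements.

There are at most $R$ rounds, and we add empty ones if necessary. Each round observes a subspace of dimension at most $d^2/64$, and its message is the list of the $t$ states at its end. We obtain an $(R,t,d^2/64,\rho_0,\beta_0)$-protocol with

$$\rho_0=4.1\,\varepsilon\sqrt g+2\eta/\nu .$$

*Step 4: eliminating the rounds.* Apply Lemma 5 a total of $R$ times. By (17), the number of right-hand sides never exceeds $\alpha d$. The subspace dimensions stay below $d^2/64+4\alpha d^2\le d^2/32$. The probability exponent never exceeds

$$\alpha+\frac{(R+1)s_1}t+\frac4d\le6\alpha .$$

Thus every application is valid. Since $g\ge h/10$, we have $RC_1/g\le\frac12\log(1/\varepsilon)$. Also, $(3R+2)\eta/\nu\le\varepsilon^2$. The final protocol has no rounds, and its error parameter is at most

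$$e^{RC_1/g}\big(\rho_0+3R\eta/\nu\big)\le\varepsilon^{-1/2}\cdot5\varepsilon\sqrt g\le\frac{\sqrt g}2 .$$

This contradicts Lemma 6. Hence $T>(R-1)d^2/128\ge c\,n^2K$. □

**Remark 2.** *A squared relative residual of at most $\tau$, which is the stopping rule in [2], implies (3) with $\varepsilon=\kappa\sqrt\tau$. For $\tau\le\kappa^{-4}$, Theorem 1 with this $\varepsilon$ therefore gives $T=\Omega(n^2h\log(1/\tau))$.*

## 4. Consequences for Coordinate Descent

We return to (1) with $m\ge n$, unit columns and $\sigma_{\min}^2(A)\ge\lambda$. A *column method* has a summary and a state as in Algorithm 1. At each step, it reads one column or one block of columns and updates its state arbitrarily.

**Theorem 2.** *Let $\kappa=\lambda^{-1/2}$ exceed a sufficiently large absolute constant, and let*

$$\varepsilon\le10^{-3},\qquad K=\kappa\log(1/\varepsilon),\qquad n\ge(\kappa/\varepsilon)^{10K}.$$

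*Consider a column method whose summary and state each have at most $n^{1+1/K}$ bits. Suppose that it attains $\|x-x^*\|\le\varepsilon\|x^*\|$ with probability at least $1/2$ on every such system. Suppose also that one of the following holds.*

*(i) The sequence of column indices is an arbitrary randomized function of $A$ that does not depend on $b$.*

*(ii) The columns are partitioned into fixed blocks of size $q$, where*

$$(\kappa/\varepsilon)^{52}\log n\le q\le n/1000,$$

*and the sequence of blocks is an arbitrary randomized function of both $A$ and $b$.*

*Then the method reads $\Omega\big(n\lambda^{-1/2}\log(1/\varepsilon)\big)$ columns in the worst case.*

**Proof.** We may assume that the method reads at most $nK$ columns. By appending zero rows to the input, we may also assume $m=n$.

Let $A$ belong to class (G) with column norms at least $1/8$, and let $\Delta$ be the diagonal matrix of these norms. Then $A\Delta^{-1}$ has unit columns and smallest singular value at least $1/\kappa$. Each of its columns is computed from one column of $A$.

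Run the method on $A\Delta^{-1}$. Store $\Delta^{-1}$ in the summary to relative accuracy $\varepsilon$, and use it to rescale the output. Since $\|\Delta\|\,\|\Delta^{-1}\|\le8$, the resulting relative error for $A$ is at most $10\varepsilon$.

In case (i), also store the entire index sequence in the summary. By (4), the enlarged summary has at most $2n^{1+1/K}$ bits. The result is an oblivious solver.

In case (ii), pad the block sequences to a common length and guess one uniformly at random. The number of sequences is at most

$$\exp\big(nK(\log n)/q\big)\le\exp\big((\varepsilon/\kappa)^{51}n\big).$$

The solver that follows the guess is oblivious. It succeeds with probability at least $\frac12\exp(-(\varepsilon/\kappa)^{51}n)\ge\exp(-(\varepsilon/\kappa)^{50}n)$.

In both cases, Theorem 1 applies with accuracy $10\varepsilon$. Each column costs $n$ measurements, and $\log(1/(10\varepsilon))\ge\frac23\log(1/\varepsilon)$, which gives the claim. □

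**Remark 3.** *In exact arithmetic, NARCD attains this number of column reads by (2). Proposition 1 attains it with finite precision on class (G). Case (i) covers uniform sampling, reshuffling, cyclic orders, and sampling probabilities optimized for $A$, combined with any update rule within the memory bound. Case (ii) covers greedy block selection, even when the selection is free.*

## 5. Conclusions

For large $\kappa$, $\varepsilon\le1/100$ and $n\ge(\kappa/\varepsilon)^{10K}$, the worst-case cost of oblivious solvers with $n^{1+1/K}$ bits of memory is $\Theta(n^2K)$ matrix measurements. In this regime, the column count of NARCD is optimal up to a constant factor. Additional momentum terms, nonlinear updates, other sampling distributions and preconditioners within the memory bound cannot improve its order. The same holds for the block methods covered by Theorem 2.

Three questions remain open here. The first is whether the bound for arbitrary oblivious measurements persists when $\kappa$ grows polynomially with $n$. The second is whether it persists with nearly quadratic memory. The third concerns single columns chosen adaptively from the residual, where the index sequence carries too much information for the guessing argument of Theorem 2.
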